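# Poincaré inequalities and polynomial mixing of geodesic slice sampling for Harish-Chandra distributions of compact semisimple groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributions with unnormalized density $\exp\langle A,\mathrm{Ad}_gB\rangle$ on a compact, connected, semisimple Lie group of dimension $N$, and on its homogeneous spaces. They include the unitary Harish-Chandra–Itzykson–Zuber distributions and the flat-prior posteriors of Hermitian and skew-symmetric low-rank models on Stiefel manifolds. For a standard normalization of the metric, we prove a Poincaré inequality with constant $O(N\log(N(1+|A||B|)))$ for all $A$ and $B$. Nothing is assumed about their size or their eigenvalue gaps. We deduce that geodesic slice sampling with fixed hyperparameters reaches total variation distance $\varepsilon$, from every starting point, in a number of steps polynomial in $N$, $|A||B|$ and $\log(1/\varepsilon)$. The Poincaré inequality extends to linear tilts of compactly supported densities on the Lie algebra that are log-concave only as functions of the ordered eigenvalues. Real symmetric models are not covered.

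## 1 Introduction

Many statistical models describe an observed matrix as a noisy, rotated copy of a fixed pattern. The posterior of the rotation lives on a compact manifold and is not log-concave. Its log-density can have factorially many saddle points, and its Hessian can have eigenvalues of very different orders. It is therefore unclear whether a local Markov chain Monte Carlo (MCMC) method explores it in reasonable time.

Durmus, Gruffaz, Hasenpflug and Rudolf (2023) introduced the *geodesic slice sampler* (GSS) with such posteriors in mind. They proved reversibility and ergodicity, and observed good performance on concentrated, anisotropic targets. Their theorem gives no rate. Quantitative bounds for manifold samplers usually involve a Poincaré or isoperimetric constant of the target, and for these posteriors that constant is the main unknown.

We bound it for the family

$$
\pi(\mathrm dg)\propto\exp\langle A,\mathrm{Ad}_gB\rangle\,\mathrm dg. \tag{1}
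$$

Here $\mathrm dg$ is the Haar measure of a compact, connected, semisimple Lie group $G$, and $A,B$ are arbitrary elements of its Lie algebra. For matrix groups, $\mathrm{Ad}_gB=gBg^{-1}$. We call (1) a *Harish-Chandra distribution*.

The proof has three steps. First, we write $\pi$ as a mixture of heat kernels on $G$, indexed by the paths of a Brownian motion conditioned to stay in a convex cone. The mixing measure is thus log-concave. Second, we multiply it by a small convex penalty whose Hessian dominates the sensitivity of the heat kernel to the path. The Brascamp–Lieb inequality then applies. Third, we show that the penalty changes the density of $\pi$ only by a bounded factor, even near the saddle points.

Our contributions are as follows. Write $N=\dim G$ and $\kappa=|A||B|$, with the metric normalized as in Assumption 1 below.

- Every distribution (1) has Poincaré constant $O(N\log(N(1+\kappa)))$. Comparison with the Haar measure would give a bound exponential in $\kappa$.
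- An analogous inequality holds when the spectrum is random too. It requires bounded support and convexity of the potential in the *ordered* eigenvalues.
- GSS, with its actual stepping-out and shrinkage procedures and any fixed hyperparameters, mixes for (1) from every starting point in a number of steps polynomial in $N$, $\kappa$ and $\log(1/\varepsilon)$.

These results cover the Hermitian and skew-symmetric versions of the network model of Durmus et al., with a flat prior on the frame. They do not cover its real symmetric version; see Remark 5.

Section 2 contains the setting, the theorems and a review of related work. Section 3 applies the theorems to network models. Appendix A collects facts on compact Lie groups. The Poincaré inequalities are proved in Appendix B, and the results on GSS in Appendix C.

### 1.1 General notation

The letter $C$ denotes a universal constant that may change from line to line. We write $d_{\mathrm{tv}}$ for the total variation distance and $\nabla,\nabla^2,\Delta$ for the Riemannian gradient, Hessian and Laplacian. The *Poincaré constant* $C_{\mathrm P}(\mu)$ of a probability measure $\mu$ is the least $c$ such that $\mathrm{Var}_\mu(f)\le c\int|\nabla f|^2\,\mathrm d\mu$ for all smooth $f$. The norm of $L^2(\pi)$ is $\|\cdot\|$. The geodesic with initial point $x$ and initial velocity $v$ is $\gamma_{(x,v)}$.

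## 2 Main results: Sampling Harish-Chandra distributions

### 2.1 Geodesic slice sampling

Let $\mathsf M$ be a compact, connected Riemannian manifold of dimension $d\ge1$. Let $\pi$ have unnormalized density $p=e^h$, with $h$ smooth. Fix $w>0$ and $m\in\mathbb N$. One transition of GSS from $x$ proceeds as follows.

1. Draw a level $T$ uniformly from $(0,p(x))$ and a uniform unit vector $V\in T_x\mathsf M$. The *slice* is the set $\{s: p(\gamma_{(x,V)}(s))>T\}$.
2. *Stepping-out.* Draw $\Upsilon$ uniformly from $(0,w)$ and $J$ uniformly from $\{1,\dots,m\}$. Start with the interval $(-\Upsilon,w-\Upsilon)$. While its left endpoint lies in the slice, move that endpoint left by $w$, at most $J-1$ times. Do the same on the right, at most $m-J$ times.
3. *Shrinkage.* Glue the endpoints of the interval to form a circle. Repeatedly draw a uniform point from the arc that contains $0$ and is delimited by the points rejected so far. Reject it unless it lies in the slice. If $s$ is the first accepted point, return $\gamma_{(x,V)}(s)$.

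We denote the transition kernel by $K$. It is reversible with respect to $\pi$ (Durmus et al., 2023).

### 2.2 Poincaré inequalities and mixing

**Assumption 1.** The group $G$ is a compact, connected, semisimple Lie group of dimension $N$. Its Lie algebra $\mathfrak g$ carries an $\mathrm{Ad}$-invariant inner product for which every root $\alpha$ satisfies $1\le|\alpha|^2\le3$.

The condition on the roots only fixes the scale, and can always be met by rescaling the simple factors.

**Assumption 2.** We are given $A,B\in\mathfrak g$ and a closed proper subgroup $H\subset G$ that fixes $B$. The state space is $\mathsf M=G/H$, of dimension $d$, with the quotient metric. The target $\pi$ has unnormalized density $p=e^h$, where $h(gH)=\langle A,\mathrm{Ad}_gB\rangle$. We set $\kappa=|A||B|$.

The trivial subgroup gives (1). The full stabilizer of $B$ gives a distribution on the adjoint orbit of $B$.

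**Example 1.**

1. Take $G=SU(n)$, $n\ge2$, with $\langle\xi,\eta\rangle=\mathrm{tr}(\xi^*\eta)$. This yields all densities $\exp\mathrm{tr}(\Phi\,\Gamma S\Gamma^*)$ with $\Phi$ and $S$ Hermitian, on complex Stiefel and flag manifolds.
2. Take $G=SO(n)$, $n\ge3$, with $\langle\xi,\eta\rangle=\frac12\mathrm{tr}(\xi^\top\eta)$, and $H=SO(n-k)$ with $1\le k<n$. Then $\mathsf M$ is the real Stiefel manifold $\mathcal V(n,k)$, with the metric used by Durmus et al. This yields all densities $\exp\mathrm{tr}(\Phi^\top\Gamma S\Gamma^\top)$ with $\Phi$ and $S$ skew-symmetric.

Our central result is the following.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$
C_{\mathrm P}(\pi)\le C\,N\log\big(N(1+\kappa)\big).
$$

For $X\in\mathfrak g$, let $\lambda(X)$ be the point of the closed Weyl chamber that is conjugate to $X$. For $SU(n)$, this is the vector of ordered eigenvalues of the Hermitian matrix $-iX$.

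**Theorem 3.** *Suppose Assumption 1 holds, and let $A\in\mathfrak g$ and $r>0$. Let $q_0$ be a log-concave probability density on the closed Weyl chamber that vanishes outside the ball of radius $r$ about $0$. Then the measure $\mu(\mathrm dX)\propto e^{\langle A,X\rangle}q_0(\lambda(X))\,\mathrm dX$ on $\mathfrak g$ satisfies*

$$
C_{\mathrm P}(\mu)\le C\,r^2N\log\big(N(1+r|A|)\big).
$$

The measure $\mu$ can be far from log-concave. For example, $q_0$ may confine each ordered eigenvalue to its own short interval, so that $\mu$ lives on a thin tube around an orbit.

We now turn to the sampler.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Fix $w>0$ and $m\in\mathbb N$, and set*

$$
\Theta=Nd\,(1+\kappa+w^{-2})\log\big(N(1+\kappa)\big).
$$

1. *Every $f\in L^2(\pi)$ with mean zero satisfies $\|Kf\|\le\big(1-\frac1{C\Theta}\big)\|f\|$.*
2. *Let $\varepsilon\in(0,1)$. Then $\sup_{x\in\mathsf M}d_{\mathrm{tv}}(K^n(x,\cdot),\pi)\le\varepsilon$ whenever*
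$$
n\ge C\big(\Theta+m+mw\sqrt{1+\kappa}\big)\Big(\kappa+N\log\big(N(1+\kappa+w^{-1})\big)+\log\frac1\varepsilon\Big).
$$
3. *From every point, one transition uses on average at most $C(m+\log(2+w\kappa))$ evaluations of $p$ and of a geodesic.*

**Remark 5 (Limitations).** The densities $\exp\mathrm{tr}(\Phi\,\Gamma S\Gamma^\top)$ with $\Phi,S$ real symmetric are in general not of the form (1), and our proof does not extend to them. Formally, roots of multiplicity $j$ give the eigenvalue paths a weight $\exp(-j(j-2)\mathcal W/8)$, where $\mathcal W$ is the convex functional (4) below. Adjoint orbits have $j=2$. Real symmetric matrices have $j=1$, and then the weight is not log-concave.

We do not claim that the factor $N\log(N(1+\kappa))$ is optimal. Theorem 4 assumes exact evaluation of geodesics, which here are matrix exponentials. Its bound is polynomial in $\kappa$, not in $\log\kappa$.

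### 2.3 Literature review

Earlier guarantees fall into three groups.

The first concerns general-purpose chains. Hasenpflug (2025) proves uniform ergodicity of GSS for bounded densities with compact support. The rate involves the volume of the level sets, which for concentrated targets is exponentially small in the dimension. Jiang (2026) bounds the warm-start mixing time of the geodesic Metropolis algorithm in terms of an isoperimetric constant. The resulting polynomial bounds on Stiefel manifolds use the Bakry–Émery condition, which limits the concentration.

The second concerns functional inequalities for non-convex potentials. Capel et al. (2026) obtain logarithmic Sobolev inequalities at low temperature, assuming separated critical points and quantitative escape directions. For (1), these constants deteriorate when eigenvalues nearly coincide. For von Mises–Fisher distributions on spheres, which include the orbits of $SU(2)$, inequalities uniform in the parameter are known (Zhang, Qian and Ma, 2011). We know of no earlier polynomial Poincaré bound that holds for all distributions (1), even for $SU(n)$.

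The third concerns special-purpose algorithms. Ge et al. (2021) treat the Bingham distribution on the sphere. The closest work is that of Leake, McSwiggen and Vishnoi (2021), who sample the unitary case of (1) through a log-concave measure on the Gelfand–Tsetlin polytope. Their dependence on the size of the parameters is better than that of Theorem 4. Their method is built for the unitary group, however, and does not address local dynamics on the manifold.

Several ingredients of our proof are borrowed.

- The eigenvalue and eigenvector dynamics of matrix Brownian motion go back to Dyson (1962) and Pauwels and Rogers (1988). Guionnet and Zeitouni (2002) used the eigenvalue dynamics to study spherical integrals.
- The mixture representation generalizes the one of Hartman and Watson (1974) for spheres. The process behind it is an instance of the stochastic localization of Eldan (2013).
- The duality argument in Appendix C adapts the approach of Kook and Vempala (2026) to hit-and-run.

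The new step is the convex penalty in Proposition 8, together with the uniform bound on its cost in Lemma 7.

## 3 Application

**Directed networks.** Suppose the net flows between $n$ nodes are recorded in a skew-symmetric matrix

$$
\Phi=\Gamma S\Gamma^\top+\sigma\mathcal E .
$$

Here $S$ is a given skew-symmetric $k\times k$ matrix, and $\mathcal E$ is skew-symmetric with independent standard normal entries above the diagonal. The frame $\Gamma\in\mathcal V(n,k)$ has the uniform prior.

The norm of $\Gamma S\Gamma^\top$ does not depend on $\Gamma$, so the posterior is as in Example 1.2, with $\kappa=|\Phi||S|/\sigma^2$. For fixed $m$ and $w$, Theorem 4 shows that

$$
O\Big(n^3k\,(1+\kappa)\big(n^2+\kappa+\log(1/\varepsilon)\big)\log^2\big(n(1+\kappa)\big)\Big)
$$

iterations suffice from any initialization. This holds for every observed $\Phi$, whether or not it was generated by the model. The sampler needs neither gradients nor the eigenvectors of $\Phi$.

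**Hermitian networks.** By Example 1.1, the same bound holds for the model $\Phi=\Gamma S\Gamma^*+\sigma\mathcal E$ with Hermitian pattern and Hermitian Gaussian noise.

The pattern may also be unknown. Give a traceless Hermitian signal $X$ a prior whose Lebesgue density is a compactly supported, log-concave function of its ordered eigenvalues. The Gaussian likelihood contributes a linear tilt and a further log-concave function of the eigenvalues. Theorem 3 therefore applies to the joint posterior of eigenvalues and eigenvectors.

## Appendix A. Compact Lie groups

Assumption 1 is in force from now on. The structural facts below can be found in Helgason (1978, 1984).

### A.1 Roots and the Weyl chamber

Let $\mathsf T$ be a maximal torus with Lie algebra $\mathfrak t$. We regard roots as vectors in $\mathfrak t$ and write $\alpha(y)=\langle\alpha,y\rangle$. Sums and products over $\alpha$ run over the positive roots, of which there are at most $N/2$. The open Weyl chamber is

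$$
\mathsf C=\{y\in\mathfrak t:\alpha(y)>0\text{ for all }\alpha\}.
$$

Every point of $\mathsf C$ has stabilizer $\mathsf T$. The complement $\mathfrak t^\perp$ has an orthonormal basis $(e_\alpha,e'_\alpha)_\alpha$ such that, for $y\in\mathfrak t$,

$$
[y,e_\alpha]=\alpha(y)e'_\alpha,\qquad [y,e'_\alpha]=-\alpha(y)e_\alpha,\qquad [e_\alpha,e'_\alpha]=\alpha. \tag{2}
$$

Our normalization has four consequences.

- **(N1)** We have $|[\xi,\eta]|\le\sqrt3\,|\xi||\eta|$. This follows from (2) after conjugating $\xi$ into $\mathfrak t$.
- **(N2)** There is a unit vector $u\in\mathsf C$ with $\alpha(u)\ge|\alpha|/N$ for all $\alpha$. Indeed, $\rho=\frac12\sum_\alpha\alpha$ satisfies $\alpha(\rho)\ge|\alpha|^2/2$ and $|\rho|\le N/2$.
- **(N3)** The Haar measure of $\mathsf T$ has Poincaré constant at most $4$. Indeed, every nonzero weight has a nonzero inner product with some root $\alpha$. This product lies in $\frac12|\alpha|^2\mathbb Z$, so the weight has length at least $1/2$.
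- **(N4)** We have $\mathrm{diam}(G)\le5\sqrt N$. Every element of $G$ is conjugate to some $\exp y$ with $y$ in the fundamental alcove, where $|\alpha(y)|<7$ for all $\alpha$. Weyl invariance on each simple factor gives $|y|^2\le\sum_\alpha\alpha(y)^2$.

Set $P(y)=\prod_\alpha\alpha(y)$, a harmonic polynomial on $\mathfrak t$. In the coordinates $X=\mathrm{Ad}_gb$, Lebesgue measure on $\mathfrak g$ is a constant multiple of $P(b)^2\,\mathrm db\,\mathrm dg$. On invariant functions, the Laplacian of $\mathfrak g$ acts as $\Delta_{\mathfrak t}+2\langle\nabla\log P,\nabla\rangle$.

For $Y\in\mathfrak g$ with $\lambda(Y)\in\mathsf C$, define

$$
\ell(Y)=\log P(\lambda(Y)),\qquad \omega(Y)=\sum_\alpha\frac{|\alpha|^2}{\alpha(\lambda(Y))^2}.
$$

The function $e^{2\ell}$ extends to a polynomial on $\mathfrak g$, the discriminant. We have $\Delta_{\mathfrak t}\log P=-\omega$, so harmonicity of $P$ gives $|\nabla\log P|^2=\omega$. Hence, on $\mathfrak g$,

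$$
\Delta\ell=|\nabla\ell|^2=\omega. \tag{3}
$$

### A.2 Quoted results

**Survival probability.** Let $\mathcal J(y,b)=\int_Ge^{\langle y,\mathrm{Ad}_gb\rangle}\,\mathrm dg$, and let $\beta$ be a standard Brownian motion in $\mathfrak t$. For $y,b\in\mathsf C$,

$$
\mathcal S(y,b):=\mathbb P\big(y+tb+\beta_t\in\mathsf C\ \text{for all }t\ge0\big)=\sum_{s}\det(s)\,e^{\langle sb-b,y\rangle}=c_G\,e^{-\langle y,b\rangle}P(y)P(b)\mathcal J(y,b).
$$

The sum runs over the Weyl group, and $c_G>0$. The first identity is the reflection formula of Biane, Bougerol and O'Connell (2005). The second is the formula of Harish-Chandra (1957).

**Log-concavity.** Log-concave measures, including Wiener measure, remain log-concave under products, restriction to convex sets and linear maps (Borell, 1974).

**Brascamp–Lieb inequality.** Let $\nu$ have density proportional to $qe^{-\Phi}$ on an open convex subset of a Euclidean space. Suppose $q$ is log-concave and $\Phi$ is smooth with positive definite Hessian. Then, for bounded smooth $F$,

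$$
\mathrm{Var}_\nu(F)\le\int\big\langle(\nabla^2\Phi)^{-1}\nabla F,\nabla F\big\rangle\,\mathrm d\nu .
$$

This is the inequality of Brascamp and Lieb (1976), extended to non-smooth $q$ by the usual approximation.

**Bounded perturbations.** Multiplying a density by a function with values in $[e^{-c},e^{c}]$ increases its Poincaré constant by at most the factor $e^{2c}$ (Holley and Stroock, 1987). The same holds for weighted Poincaré inequalities.

## Appendix B. Validity of the Poincaré inequalities

We first represent a Harish-Chandra distribution by a Brownian path (Lemma 6) and bound the total rotation noise along that path (Lemma 7). Proposition 8 combines the two for parameters away from the walls of the chamber. A small shift then removes this restriction.

### B.1 A mixture of heat kernels

Fix $a,b\in\mathsf C$. Let $y_t=a+tb+\beta_t$ be conditioned to stay in $\mathsf C$ forever. Let $W^\alpha,W'^\alpha$ be independent standard real Brownian motions, independent of $y$. Let $U$ start at the identity of $G$ and solve the Stratonovich equation

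$$
\mathrm dU_t=U_t\sum_\alpha\frac{e_\alpha\circ\mathrm dW^\alpha_t+e'_\alpha\circ\mathrm dW'^\alpha_t}{\alpha(y_t)}.
$$

Since $y_t/t\to b$, almost surely

$$
\mathcal W=\int_0^\infty\omega(y_t)\,\mathrm dt<\infty. \tag{4}
$$

Martingale convergence in a faithful unitary representation then shows that $U_t$ has a limit $U_\infty$. Let $\tau$ be an independent Haar distributed element of $\mathsf T$, and set

$$
g=U_\infty\tau,\qquad X=\mathrm{Ad}_gb,\qquad Y_t=\mathrm{Ad}_{U_t}y_t .
$$

**Lemma 6.** *The element $g$ has density $e^{\langle a,\mathrm{Ad}_gb\rangle}/\mathcal J(a,b)$. Conditionally on $g$, the process $\mathfrak B_t=Y_t-a-tX$ is a standard Brownian motion in $\mathfrak g$.*

*Proof.* First replace $y$ by Dyson's process

$$
\mathrm dy_t=\mathrm d\beta_t+\sum_\alpha\frac{\alpha}{\alpha(y_t)}\,\mathrm dt,\qquad y_0=a .
$$

This is the Doob transform by $P$ of Brownian motion killed on leaving $\mathsf C$. By (2),

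$$
[e_\alpha,[e_\alpha,y]]=[e'_\alpha,[e'_\alpha,y]]=-\alpha(y)\alpha .
$$

In Itô's formula for $Y$, the second-order term therefore cancels the drift of $y$. This leaves

$$
\mathrm dY_t=\mathrm{Ad}_{U_t}\Big(\mathrm d\beta_t+\sum_\alpha\big(e_\alpha\,\mathrm dW'^\alpha_t-e'_\alpha\,\mathrm dW^\alpha_t\big)\Big).
$$

By Lévy's characterization, $Y$ is in this case a Brownian motion started at $a$.

Now return to the conditioned process. By the Cameron–Martin formula and Appendix A.2, its law on $[0,t]$ has density

$$
e^{\langle b,y_t-a\rangle-t|b|^2/2}\,\frac{\mathcal S(y_t,b)}{\mathcal S(a,b)}\,\frac{P(a)}{P(y_t)}=e^{-t|b|^2/2}\,\frac{\mathcal J(Y_t,b)}{\mathcal J(a,b)}
$$

with respect to that of Dyson's process. The right-hand side is thus the density of $(Y_s)_{s\le t}$ with respect to Brownian motion started at $a$.

Let $g'$ have density $e^{\langle a,\mathrm{Ad}_{g'}b\rangle}/\mathcal J(a,b)$, and let $\mathfrak B'$ be an independent Brownian motion. By the Cameron–Martin formula, $(a+s\,\mathrm{Ad}_{g'}b+\mathfrak B'_s)_{s\le t}$ has the same density as $(Y_s)_{s\le t}$. So the two processes have the same law on $[0,\infty)$.

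Since $Y_t/t\to X$, the pair $(X,\mathfrak B)$ has the law of $(\mathrm{Ad}_{g'}b,\mathfrak B')$. Finally, given the path $Y$, the element $g$ is uniform on the coset of $\mathsf T$ determined by $X$. Both claims follow. ∎

### B.2 The total rotation noise

For $R\ge1$ and $\delta\in(0,1]$, set

$$
\mathsf C_{R,\delta}=\{b\in\mathsf C:|b|\le R,\ \alpha(b)\ge\delta|\alpha|\text{ for all }\alpha\},\qquad \Lambda=8+4N\log\frac{3R^2\sqrt N}{\delta}.
$$

The next bound is uniform in $g$, so it also covers the exponentially unlikely neighbourhoods of saddle points.

**Lemma 7.** *If $a,b\in\mathsf C_{R,\delta}$, then $\mathbb E[\mathcal W\mid g]\le\Lambda$.*

*Proof.* Condition on $g$. Then $Y_t=a+tX+\mathfrak B_t$ with $X$ fixed, and $\mathcal W=\int_0^\infty\omega(Y_t)\,\mathrm dt$.

For $\eta>0$, let $\ell_\eta=\frac12\log(e^{2\ell}+\eta)$. This function is smooth on $\mathfrak g$, and its derivatives grow at most polynomially. With $z=e^{2\ell}/(e^{2\ell}+\eta)$, equation (3) gives

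$$
\Delta\ell_\eta=\big(z+2z(1-z)\big)\omega\ \ge\ z^2\omega=|\nabla\ell_\eta|^2 .
$$

As $\eta\downarrow0$, the right-hand side increases to $\omega$ almost everywhere. We treat three ranges of time.

*Intermediate times.* Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$
\mathbb E|\nabla\ell_\eta(Y_t)|^2\le\mathbb E\Delta\ell_\eta(Y_t)=\frac1t\,\mathbb E\langle\mathfrak B_t,\nabla\ell_\eta(Y_t)\rangle\le\Big(\frac Nt\,\mathbb E|\nabla\ell_\eta(Y_t)|^2\Big)^{1/2}.
$$

Hence $\mathbb E\,\omega(Y_t)\le N/t$. The interval $[R^{-2},R^2]$ contributes at most $4N\log R$.

*Small times.* We have

$$
\tfrac12\Delta\ell_\eta+\langle X,\nabla\ell_\eta\rangle\ge\tfrac14|\nabla\ell_\eta|^2-R^2 .
$$

With $t_0=R^{-2}$, Itô's formula yields

$$
\frac14\,\mathbb E\int_0^{t_0}|\nabla\ell_\eta(Y_t)|^2\,\mathrm dt\le1+\mathbb E\ell_\eta(Y_{t_0})-\ell_\eta(a).
$$

We use the bounds

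$$
e^{\ell(Y)}\le\prod_\alpha|\alpha||Y|,\qquad e^{\ell(a)}\ge\prod_\alpha\delta|\alpha|,\qquad \mathbb E|Y_{t_0}|\le3R\sqrt N .
$$

Letting $\eta\downarrow0$ and applying Jensen's inequality, we obtain

$$
\mathbb E\int_0^{t_0}\omega(Y_t)\,\mathrm dt\le4+2N\log\frac{3R\sqrt N}{\delta}.
$$

*Large times.* By time inversion, $\widetilde Y_s=sY_{1/s}$ is a Brownian motion started at $X$ with drift $a$. Since $\omega$ is homogeneous of degree $-2$,

$$
\int_{R^2}^\infty\omega(Y_t)\,\mathrm dt=\int_0^{t_0}\omega(\widetilde Y_s)\,\mathrm ds .
$$

As $\lambda(X)=b\in\mathsf C_{R,\delta}$, the small-time bound applies to this integral too.

The three contributions add up to $\Lambda$. ∎

### B.3 The convex penalty

**Proposition 8.** *Let $a\in\mathsf C_{R,\delta}$. Let $q$ be a probability measure on $\mathsf C_{R,\delta}$ that either has a log-concave density or is a point mass. Define*

$$
\Pi(\mathrm db,\mathrm dg)\propto P(b)\,e^{\langle a,\mathrm{Ad}_gb\rangle}\,q(\mathrm db)\,\mathrm dg .
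$$

*Then every smooth $F$ on $\mathfrak t\times G$ satisfies*

$$
\mathrm{Var}_\Pi(F)\le e^2\int\big(R^2|\nabla_bF|^2+2\Lambda|\nabla_gF|^2\big)\,\mathrm d\Pi .
$$

*Proof.* If $q$ is a point mass, omit the variable $b$ from all derivatives and Hessians below.

*Step 1: A log-concave mixing measure.* Give the pair $(b,\beta)$ the law proportional to

$$
e^{\langle a,b\rangle}\,\mathbf 1\{a+tb+\beta_t\in\mathsf C\text{ for all }t\ge0\}\;q(\mathrm db)\,\mathrm{Wiener}(\mathrm d\beta).
$$

This law is log-concave, because the constraint is convex in $(b,\beta)$. By Appendix A.2, the law of $b$ is proportional to $P(b)\mathcal J(a,b)\,q(\mathrm db)$. Define $y$, $U$ and $g$ as in Appendix B.1. Lemma 6 shows that $(b,g)$ has law $\Pi$.

*Step 2: Discretization.* For $n\in\mathbb N$, set

$$
\mathbf y=(y_{j/n})_{1\le j\le n^2},\qquad \mathcal W_n=\frac1n\sum_{j=1}^{n^2}\omega(y_{j/n}).
$$

The vector $(b,\mathbf y)$ is an affine image of $(b,\beta)$, so it has a log-concave density.

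Let $i$ run over the pairs consisting of a time index $j$ and one of the vectors $e_\alpha,e'_\alpha$, ordered by time first. Write $e_i$ for that vector, and put $\sigma_i=n^{-1/2}/\alpha(y_{j/n})$. With independent standard normal variables $Z_i$, define the ordered product

$$
g_n=\Big(\prod_i\exp(\sigma_iZ_ie_i)\Big)\tau .
$$

We claim that $(b,\mathcal W_n,g_n)$ converges in law to $(b,\mathcal W,g)$. Fix $(b,y)$. The functions $\alpha(y_t)^{-2}$ are continuous and $O(t^{-2})$, so their step-function approximations converge in $L^1(0,\infty)$. In particular, $\mathcal W_n\to\mathcal W$.

In a finite-dimensional unitary representation $\varrho$, the product of exponentials has mean $\prod_i\exp\big(\frac12\sigma_i^2\varrho_*(e_i)^2\big)$. By the Lie product formula, this converges to $M(\infty)$, where

$$
M'(t)=\tfrac12M(t)\sum_\alpha\frac{\varrho_*(e_\alpha)^2+\varrho_*(e'_\alpha)^2}{\alpha(y_t)^2},\qquad M(0)=\mathrm{Id}.
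$$

Itô's formula gives $M(t)=\mathbb E[\varrho(U_t)\mid y]$. The claim follows from the Peter–Weyl theorem.

*Step 3: The variance given the path.* Translations on either side are isometries of $G$. Hence $|\partial_{Z_i}F(b,g_n)|\le\sigma_i|\nabla_gF|$, and the gradient in $\tau$ has norm at most $|\nabla_gF|$. Also $\sum_i\sigma_i^2\le2\mathcal W_n$. The Gaussian Poincaré inequality, (N3) and tensorization give

$$
\mathrm{Var}\big(F(b,g_n)\mid b,\mathbf y\big)\le(4+2\mathcal W_n)\,\mathbb E\big[|\nabla_gF|^2\mid b,\mathbf y\big]. \tag{5}
$$

*Step 4: Sensitivity to the path.* Let $\bar F(b,\mathbf y)=\mathbb E[F(b,g_n)\mid b,\mathbf y]$. Vary $\mathbf y$ in a direction $\mathbf v=(v_j)$, and denote derivatives by a dot. Then

$$
\dot g_ng_n^{-1}=\sum_i\dot\sigma_iZ_i\,\mathrm{Ad}_{g_{<i}}e_i ,
$$

where $g_{<i}$ is the product of the factors before the $i$th. The summands are martingale differences, so

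$$
\mathbb E\big[|\dot g_n|^2\mid b,\mathbf y\big]=\sum_i\dot\sigma_i^2=\frac2n\sum_{j,\alpha}\frac{\alpha(v_j)^2}{\alpha(y_{j/n})^4}.
$$

On the other hand,

$$
\nabla^2\mathcal W_n(\mathbf v,\mathbf v)=\frac6n\sum_{j,\alpha}\frac{|\alpha|^2\alpha(v_j)^2}{\alpha(y_{j/n})^4}.
$$

This form is positive definite, since the roots span $\mathfrak t$. It is at least three times the preceding expression. The Cauchy–Schwarz inequality therefore yields

$$
\big\langle(\nabla^2\mathcal W_n)^{-1}\nabla_{\mathbf y}\bar F,\nabla_{\mathbf y}\bar F\big\rangle\le\tfrac13\,\mathbb E\big[|\nabla_gF|^2\mid b,\mathbf y\big]. \tag{6}
$$

*Step 5: Introducing the penalty.* Let

$$
\Phi_n=\frac{\mathcal W_n}{\Lambda}+\frac{|b|^2}{R^2},
$$

and reweight the joint law by $e^{-\Phi_n}$. This leaves the law of $g_n$ given $(b,\mathbf y)$ unchanged.

Under the reweighted law, split the variance of $F$ into the mean conditional variance and the variance of $\bar F$. Bound the first by (5). Bound the second by the Brascamp–Lieb inequality and (6). After multiplication by the normalizing constant, this gives

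$$
\inf_{c\in\mathbb R}\mathbb E\big[e^{-\Phi_n}(F-c)^2\big]\le\mathbb E\Big[e^{-\Phi_n}\Big(\frac{R^2}2|\nabla_bF|^2+\Big(4+2\mathcal W_n+\frac\Lambda3\Big)|\nabla_gF|^2\Big)\Big],
$$

where $F$ and its gradients are evaluated at $(b,g_n)$. Since $\mathcal W_ne^{-\mathcal W_n/\Lambda}\le\Lambda/e$ and $\Lambda\ge8$, the right-hand side is at most $\mathbb E[R^2|\nabla_bF|^2+2\Lambda|\nabla_gF|^2]$.

The infimum equals $\mathbb E[e^{-\Phi_n}F^2]-\mathbb E[e^{-\Phi_n}F]^2/\mathbb E[e^{-\Phi_n}]$. All these integrands are bounded continuous functions of $(b,\mathcal W_n,g_n)$, so Step 2 allows us to let $n\to\infty$. With $\Phi=\mathcal W/\Lambda+|b|^2/R^2$, we get

$$
\inf_{c\in\mathbb R}\mathbb E\big[e^{-\Phi}(F(b,g)-c)^2\big]\le\int\big(R^2|\nabla_bF|^2+2\Lambda|\nabla_gF|^2\big)\,\mathrm d\Pi . \tag{7}
$$

*Step 6: Removing the penalty.* Lemma 7 and Jensen's inequality give $\mathbb E[e^{-\Phi}\mid b,g]\ge e^{-2}$. The left-hand side of (7) is therefore at least $e^{-2}\mathrm{Var}_\Pi(F)$. ∎

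### B.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The map $G\to G/H$ is a Riemannian submersion that sends (1) to $\pi$. It therefore suffices to treat $\mathsf M=G$.

After translating on the left and on the right, we may assume that $A$ and $B$ lie in the closure of $\mathsf C$. Replacing $(A,B)$ by $(sA,B/s)$ with $s>0$ does not change $\pi$. So we may also assume $|A|,|B|\le r:=\sqrt{1+\kappa}$.

With $u$ from (N2), set $a=A+u/r$ and $b=B+u/r$. Both lie in $\mathsf C_{R,\delta}$ for $R=2r$ and $\delta=1/(Nr)$. For these values, $\Lambda\le CN\log(N(1+\kappa))$. For every $g$,

$$
\big|\langle a,\mathrm{Ad}_gb\rangle-\langle A,\mathrm{Ad}_gB\rangle\big|\le3. \tag{8}
$$

Apply Proposition 8 with $q$ the point mass at $b$, and then the bounded perturbation principle. ∎

*Proof of Theorem 3.* Put $\kappa=r|A|$. The claim is invariant under dilations of $\mathfrak g$, so we may assume $r=\sqrt{1+\kappa}$. Then $|A|\le r$. After a conjugation, $A$ lies in the closure of $\mathsf C$.

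The measure $\mu$ is the law of $\mathrm{Ad}_gB$, where $(B,g)$ has density proportional to

$$
q_0(B)P(B)^2e^{\langle A,\mathrm{Ad}_gB\rangle}.
$$

Define $a,b,R,\delta$ as in the previous proof, and let

$$
q(b)\propto q_0(B)\,\frac{P(B)^2}{P(B+u/r)},\qquad B=b-u/r .
$$

For $c>0$, the function $x^2/(x+c)$ is log-concave on $(0,\infty)$. Hence $q$ is a log-concave density on $\mathsf C_{R,\delta}$. By (8), the law of $(b,g)$ is a bounded perturbation of the measure $\Pi$ in Proposition 8.

Given a smooth $f$, apply the proposition to $F(b,g)=f(\mathrm{Ad}_g(b-u/r))$. We have $|\nabla_bF|\le|\nabla f|$, and (N1) gives $|\nabla_gF|\le\sqrt3\,r|\nabla f|$ on the support. The claim follows. ∎

## Appendix C. Convergence of the geodesic slice sampler

We first transfer the Poincaré inequality to $K$. We then show that the chain acquires a bounded density from any starting point.

### C.1 The spectral gap

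**Lemma 9.** *In the setting of Section 2.1, suppose that $\mathsf M$ has non-negative Ricci curvature and that $|\nabla^2h(v,v)|\le\zeta$ for all unit vectors $v$. Then every $f\in L^2(\pi)$ with mean zero satisfies*

$$
\|f\|^2-\|Kf\|^2\ge\frac{\|f\|^2}{C\big(1+C_{\mathrm P}(\pi)\,d\,(\zeta+w^{-2})\big)}.
$$

*Proof.* By density, we may take $f$ smooth. Let $\phi$ be a smooth solution of $\Delta\phi+\langle\nabla h,\nabla\phi\rangle=f$. The Poincaré inequality gives

$$
D:=\int|\nabla\phi|^2\,\mathrm d\pi\le C_{\mathrm P}(\pi)\|f\|^2 .
$$

Consider one transition from $X\sim\pi$ to $X'$, with auxiliary variables $T,V,\Upsilon$. We construct a variable $\Psi$ with

$$
\mathbb E[\Psi\mid X']=0,\qquad \mathbb E[\Psi\mid X]=f(X)/d. \tag{9}
$$

Let $\gamma(s)=\gamma_{(X,V)}(s-\Upsilon)$. In this parametrization the initial interval is $(0,w)$, and $X=\gamma(\Upsilon)$. With $\chi(s)=6s(w-s)/w^2$, set

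$$
\psi(s)=\chi(s)\,\big(h(\gamma(s))-\log T\big)\,(\phi\circ\gamma)'(s),\qquad\Psi=\psi'(\Upsilon).
$$

The geodesic flow preserves the Liouville measure. Hence, given $\gamma$ and $T$, the variable $\Upsilon$ is uniform on $\{s\in(0,w):p(\gamma(s))>T\}$. Let $I$ be the connected component of this set that contains $\Upsilon$.

In the parametrization $\gamma$, the stepping-out procedure does not depend on $\Upsilon$. Rejected points lie outside the slice, so they never separate two points of $I$. The shrinkage procedure thus has the same law for all values of $\Upsilon$ in $I$. Consequently, $\Upsilon$ is uniform on $I$ given $(\gamma,T,I,X')$. Since $\psi$ vanishes at both ends of $I$, the first identity in (9) follows.

Next, $E=h(X)-\log T$ is a standard exponential variable, independent of $(X,V,\Upsilon)$. We have

$$
\Psi=\chi'(\Upsilon)E\langle\nabla\phi,V\rangle+\chi(\Upsilon)\Big(\langle\nabla h,V\rangle\langle\nabla\phi,V\rangle+E\,\nabla^2\phi(V,V)\Big).
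$$

Averaging over $E$, $V$ and $\Upsilon$, with $\mathbb E\chi(\Upsilon)=1$, gives the second identity in (9).

To bound $\mathbb E\Psi^2$, set

$$
Q_1=\int|\nabla^2\phi|_{\mathrm{HS}}^2\,\mathrm d\pi,\qquad Q_2=\int|\nabla h|^2|\nabla\phi|^2\,\mathrm d\pi .
$$

The second and fourth moments of $V$, together with $\|\Delta\phi\|^2\le2\|f\|^2+2Q_2$, give

$$
d^2\,\mathbb E\Psi^2\le C\big(dw^{-2}D+\|f\|^2+Q_1+Q_2\big).
$$

The integrated Bochner formula reads

$$
\|f\|^2=Q_1+\int(\mathrm{Ric}-\nabla^2h)(\nabla\phi,\nabla\phi)\,\mathrm d\pi ,
$$

so $Q_1\le\|f\|^2+\zeta D$. Integration by parts gives

$$
Q_2=-\int\big(|\nabla\phi|^2\Delta h+2\nabla^2\phi(\nabla\phi,\nabla h)\big)\,\mathrm d\pi\le d\zeta D+2Q_1+\tfrac12Q_2 .
$$

Altogether,

$$
d^2\,\mathbb E\Psi^2\le C\big(1+C_{\mathrm P}(\pi)\,d\,(\zeta+w^{-2})\big)\|f\|^2 .
$$

Reversibility implies $\mathbb E\big(f(X)-Kf(X')\big)^2=\|f\|^2-\|Kf\|^2$. By (9) and the Cauchy–Schwarz inequality,

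$$
\frac{\|f\|^4}{d^2}=\Big(\mathbb E\big[\Psi\,\big(f(X)-Kf(X')\big)\big]\Big)^2\le\mathbb E\Psi^2\,\big(\|f\|^2-\|Kf\|^2\big).
$$

The last two displays prove the lemma. ∎

Under Assumptions 1 and 2, the space $G/H$ has non-negative curvature. Its unit speed geodesics are the curves $s\mapsto g\exp(s\xi)H$, where $\xi$ is a unit vector orthogonal to the Lie algebra $\mathfrak h$ of $H$. Along any of them, (N1) gives

$$
|h|\le\kappa,\qquad|h'|\le2\kappa,\qquad|h''|\le3\kappa. \tag{10}
$$

### C.2 Arbitrary starting points

**Lemma 10.** *Under Assumptions 1 and 2, there are a Markov kernel $\nu$ and constants $\vartheta\in(0,1)$ and $M_0\ge1$ such that*

$$
K(x,\cdot)\ge\vartheta\,\nu(x,\cdot),\qquad\nu(x,\cdot)\le M_0\,\pi\qquad\text{for all }x\in\mathsf M .
$$

*They satisfy*

$$
\vartheta^{-1}\le C\big(m+mw\sqrt{1+\kappa}\big),\qquad\log M_0\le2\kappa+CN\log\big(N(1+\kappa+w^{-1})\big).
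$$

*Proof.* By (N1), the exponential map is injective on the unit ball of $\mathfrak g$, where its Jacobian is at least $2^{-N}$.

Consider the map $(\xi,\eta)\mapsto\log(\exp\xi\exp\eta)$ on $\mathfrak h^\perp\oplus\mathfrak h$. By (N1) and the Baker–Campbell–Hausdorff series, there is a universal $c_0\in(0,1)$ such that, for $|\xi|,|\eta|\le c_0$, this map has values in the unit ball and derivative within $1/2$ of the identity. On this convex set, $(\xi,\eta)\mapsto\exp\xi\exp\eta$ is therefore injective, with Jacobian at least $4^{-N}$.

Let $s_0=\min\{w/2,\,c_0,\,(1+3\kappa)^{-1/2}\}$. Define $\nu(x,\cdot)$ as the law of $\gamma_{(x,V)}(s)$, where $s$ is uniform on $(s_0/2,s_0)$ and $V$ is conditioned on $\langle\nabla h(x),V\rangle\ge0$. For such $s$ and $V$, (10) gives $h(\gamma_{(x,V)}(s))\ge h(x)-1/2$.

In a transition of GSS, consider the independent events

$$
\{\langle\nabla h(x),V\rangle\ge0\},\qquad\{\Upsilon<w/2\},\qquad\{T<e^{-1/2}p(x)\}.
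$$

They occur together with probability at least $e^{-1/2}/4$. In that case the first shrinkage proposal has density at least $1/(mw)$ on $(s_0/2,s_0)$, and is accepted if it falls there. We may thus take $\vartheta=s_0/(14mw)$.

It remains to bound the density of $\nu(x,\cdot)$. Write $x=gH$, and let $\mathsf v_j$ be the volume of the unit ball in $\mathbb R^j$. The measure $\nu(x,\cdot)$ is the projection to $G/H$ of the law of $g\exp\xi\exp\eta$. Here $\xi\in\mathfrak h^\perp$ corresponds to $sV$ and has density at most $2\mathsf v_d^{-1}(2/s_0)^d$. The vector $\eta$ is independent and uniform on the ball of radius $s_0$ in $\mathfrak h$.

By (N4) and Bishop's volume comparison, $\mathrm{vol}(G)\le\mathsf v_N(5\sqrt N)^N$. Moreover, $\mathsf v_N\le\mathsf v_d\mathsf v_{N-d}$. The law of $g\exp\xi\exp\eta$ therefore has density at most $2(40\sqrt N/s_0)^N$ with respect to the Haar probability measure. The latter projects to a measure bounded by $e^{2\kappa}\pi$. This gives the bound on $M_0$. ∎

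### C.3 Proof of Theorem 4

*Part 1.* Combine Theorem 2 with Lemma 9, taking $\zeta=3\kappa$ by (10).

*Part 2.* By Lemma 10, we can write $K=\vartheta\nu+(1-\vartheta)K'$ for a Markov kernel $K'$. Decompose $K^{n_1}(x,\cdot)$ according to the first use of $\nu$. Since $K$ preserves the bound $M_0\pi$, this shows that $K^{n_1}(x,\cdot)$ is within total variation distance $(1-\vartheta)^{n_1}$ of a probability measure bounded by $M_0\pi$. Part 1 then gives

$$
d_{\mathrm{tv}}\big(K^{n_1+n_2}(x,\cdot),\pi\big)\le e^{-\vartheta n_1}+\sqrt{M_0}\,e^{-n_2/(C\Theta)}.
$$

Choose $n_1$ and $n_2$ so that each term is at most $\varepsilon/2$.

*Part 3.* Stepping-out uses at most $m+1$ evaluations. Let $I$ and $E$ be as in the proof of Lemma 9, now with $X=x$ fixed. By (10), the length of $I$ satisfies $|I|\ge\min\{w,E/(2\kappa)\}$.

The arc used by the shrinkage procedure always contains $I$ and has length at most $mw$. After the first rejection, each proposal falls in the middle half of the arc with probability $1/2$. Such a proposal is either accepted or reduces the length of the arc by at least a quarter. The expected number of proposals is therefore at most

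$$
C\Big(1+\mathbb E\log\frac{mw}{|I|}\Big)\le C\big(1+\log m+\log(2+w\kappa)\big),
$$

because $E$ is standard exponential. ∎
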